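# Extensive-Rank Matrix Factorization under Constant Noise: The Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning asks for the two factors of a noisy product $Y=AX/\sqrt m+E$. In the extensive-rank model, $A$ is a Gaussian $\alpha m\times m$ dictionary with $\alpha<1$, and $X$ is an $m\times\beta m$ matrix with i.i.d. entries. A fraction $\rho$ of these entries is continuous, and the rest lie in a finite alphabet. Replica calculations from 2013 predicted that the optimal error vanishes with the noise exactly above the counting bound, that is, when $\beta(\alpha-\rho)>\alpha$. Those calculations were later found to be inexact, which left the location of the threshold open.

We prove that the predicted threshold is correct. Above it, a constrained least squares estimator recovers both factors to any prescribed accuracy under adversarial noise whose size per entry does not shrink with $m$. Below it, the error of every estimator stays above a fixed constant, however small the Gaussian noise level is. We also determine the normalized mutual information up to a term that remains bounded as the noise vanishes.

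## 1 Introduction

Dictionary learning is a basic model of unsupervised representation learning, in which each signal is a structured combination of $m$ unknown atoms in $\mathbb R^d$. Its first statistical question is how many signals determine the atoms. For $k$-sparse combinations, Aharon et al. (2006) and Hillar and Sommer (2015) prove uniqueness from at least $\binom mk$ signals, and Garfinkle and Hillar (2019) add stability. Far fewer signals suffice when the atoms are linearly independent (Spielman et al., 2012; Cohen and Gillis, 2019). Sitharam et al. (2014) characterize when given supports generically admit finitely many dictionaries. The algorithms of Arora et al. (2014) and Barak et al. (2015) handle overcomplete dictionaries, with restrictions on the sparsity and a superlinear number of signals.

Statistical physics suggests a much sharper answer. If each of $n$ signals has $\rho m$ unknown real coefficients, there are $dn$ equations in $dm+\rho mn$ unknowns. Sakata and Kabashima (2013), Krzakala et al. (2013) and Kabashima et al. (2016) predicted that Bayes-optimal inference succeeds in the low-noise limit as soon as the equations outnumber the unknowns. Maillard et al. (2022) showed that the underlying mean-field solution is not asymptotically exact when all dimensions are proportional. Later work has developed other heuristics (Barbier and Macris, 2022). For a symmetric model, Barbier et al. (2025) give evidence for a phase in which the factors can be recovered and the mutual information depends on the prior.

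Noise is the central difficulty. An algebraic dimension count, even one that yields exact uniqueness, does not control how the tolerable noise depends on $m$. The phase diagram concerns noise that stays fixed as $m\to\infty$. For a known dictionary, the threshold for robust recovery was found by Wu and Verdú (2012). To our knowledge, no corresponding theorem was available for an unknown overcomplete dictionary. This paper provides one.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. The $t$-th column of $X$ is $x_t$, and $A_S$ consists of the columns of $A$ indexed by $S$. The matrix $Q_X$ is the orthogonal projection onto the orthogonal complement of the row space of $X$. The empirical law of the coordinates of a vector $z$ is $\operatorname{emp}(z)$. The Kolmogorov and Lévy distances are $d_K$ and $d_L$, and $d_L\le d_K$.

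"With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, with all other parameters fixed. Positive constants $C,c$ may change from line to line. They depend only on the model parameters $\alpha,\beta,\nu$, and **never on the noise level**. Terms $o(1)$ may depend on the noise level.

### 1.2 Contributions

First, we prove stable recovery everywhere above the counting bound (Theorem 3.5). The result covers sparse codes with up to $(1-\varepsilon)d$ nonzero entries, including the range above $d/2$ where the usual spark condition fails. It also covers dense discrete codes. For example, with $\pm1$ codes, $(1+\varepsilon)m$ signals suffice at every fixed ratio $d/m$.

Second, we prove that stable recovery is impossible below the counting bound (Theorem 4.1). Together these results locate the threshold.

Third, we show that at noise level $\sigma$ the mutual information is

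$$\min\{dn,\;dm+\rho mn\}\log(1/\sigma)+O(m^2)$$

(Theorem 4.3). In particular, it is not determined by the mean and variance of the prior.

**Table 1.** Global recovery guarantees, with $k=\rho m$.

| Result | Overcomplete | Number of signals | Noise |
|---|---|---|---|
| Aharon et al. (2006); Hillar and Sommer (2015) | Yes | At least $\binom mk$ | None |
| Garfinkle and Hillar (2019) | Yes | Order $mk\binom mk$ | Instance-dependent level |
| Spielman et al. (2012), uniqueness | No | $O(m\log m)$ | None |
| Cohen and Gillis (2019) | No | $O(m^3/(m-k)^2)$, suitably placed | None |
| This paper | Yes | $(1+\varepsilon)\,dm/(d-k)$, sharp | Constant per entry |

The recovery proof splits the coordinates of the signals into two blocks. The first block lies exactly on the counting bound. We show that it leaves only $e^{O(m^2)}$ candidate codes, with an exponent independent of the noise level. The second block then eliminates every candidate whose row space is far from the true one.

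Several ingredients have precedents. Identifying the codes through their row space is due to Spielman et al. (2012). Yang and Li (2022) use a margin from competing subspaces to make an $\ell^0$ argument tolerate noise, and Definition 3.1 is a condition of that kind. The split between nearly sparse and spread vectors follows Rudelson and Vershynin (2008). Lemma A.2 is related to the expected-projection formulas of Dereziński et al. (2020).

## 2 Problem Setup

Let $d/m\to\alpha\in(0,1)$ and $n/m\to\beta\in(0,\infty)$. The dictionary $A\in\mathbb R^{d\times m}$ has i.i.d. $N(0,1)$ entries. Independently, the code matrix $X\in\mathbb R^{m\times n}$ has i.i.d. entries with law

$$\nu=(1-\rho)\nu_0+\rho\nu_1,\qquad 0\le\rho\le1.$$

Here $\nu_0$ is supported on a finite set $\Omega$, and $\nu_1$ is subgaussian with a bounded density. Both are centered, and $\nu$ has variance one. The standard sparse model is $\nu_0=\delta_0$, $\nu_1=N(0,1/\rho)$.

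We observe

$$Y=AX/\sqrt m+E.$$

Each entry of $AX/\sqrt m$ has variance one. The *Gaussian noise model* is $E=\sigma W$, where $W$ is an independent standard Gaussian matrix. The error of an estimate is

$$\operatorname{err}(\widehat A,A)=\min_\Pi\|\widehat A-A\Pi\|_F/m,$$

where $\Pi$ ranges over signed permutation matrices. The model is *above the counting bound* if

$$\beta(\alpha-\rho)>\alpha. \tag{1}$$

Condition (1) implies $\beta(1-\rho)>1$, and in particular $\beta>1$. Under (1), we put $K=2+\sqrt\beta+2/(\sqrt\beta-1)$.

**Definition 2.1 (Admissible factors).** A vector $z\in\mathbb R^n$ is *typical* if $d_K(\operatorname{emp}(z),\nu)\le m^{-1/3}$. A matrix $X'\in\mathbb R^{m\times n}$ is *admissible* if all its rows are typical and

$$\sqrt m/K\le s_{\min}(X')\le\|X'\|\le K\sqrt m.$$

A pair $(A',X')$ is admissible if in addition $\|A'\|\le K\sqrt m$.

A typical vector has at most $(\rho+2|\Omega|m^{-1/3})n$ coordinates outside $\Omega$. In the sparse model, admissibility therefore includes an $\ell^0$ constraint. The true pair is admissible w.h.p., by facts (F1) and (F2) in the appendix. Our estimator is

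$$(\widehat A,\widehat X)\in\operatorname*{argmin}_{(A',X')\ \text{admissible}}\|Y-A'X'/\sqrt m\|_F. \tag{2}$$

We call an admissible pair a *$\sigma$-fit* if $\|A'X'-AX\|_F\le\sigma m^{3/2}$. If the true pair is admissible and $\|E\|_F\le\sigma m/2$, every solution of (2) is a $\sigma$-fit.

## 3 Analysis for Noisy Factorization

We first give two deterministic conditions that imply recovery, and then verify them in the random model. All proofs are in the appendix.

### 3.1 Deterministic Analysis

**Definition 3.1 (Separation from competing subspaces).** The pair $(A,X)$ is *$(\sigma,\tau)$-separated* if every $\sigma$-fit $(A',X')$ satisfies $\|X'Q_X\|_F\le\tau m$.

**Definition 3.2 (Isolated rows).** The matrix $X$ has *$(\eta,\varepsilon)$-isolated rows* if every typical $z$ with $\|z\|\le K\sqrt m$ and $\|Q_Xz\|\le\eta\sqrt m$ lies within $\varepsilon\sqrt m$ of a row of $X$ or its negative.

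**Theorem 3.1 (Recovery under deterministic conditions).** Let $(A,X)$ be admissible and $(\sigma,\eta^2)$-separated. Suppose that $X$ has $(\eta,\varepsilon)$-isolated rows with $\varepsilon<1/(2K)$. Then for every $\sigma$-fit $(A',X')$ there is a signed permutation $\Pi$ such that

$$\|X'-\Pi^\top X\|_F\le(\varepsilon+2K\eta)m,\qquad \|A'-A\Pi\|_F\le\big(K\sigma+K^2(\varepsilon+2K\eta)\big)m.$$

### 3.2 Randomized Analysis

The following estimate is used on both sides of the threshold.

**Theorem 3.2 (Bounded density at or below the counting bound).** Suppose $\beta(\alpha-\rho)\le\alpha$, and fix $\sigma\in(0,1]$. There is an event $\mathcal G$, independent of $W$ and holding w.h.p., such that every Borel set $\mathcal B\subseteq\mathbb R^{d\times n}$ satisfies

$$\Pr\big[\mathcal G,\ AX/\sqrt m+\sigma W\in\mathcal B\big]\le e^{Cm^2}\operatorname{vol}(\mathcal B).$$

**Remark.** The noise alone gives a density bound of order $\sigma^{-dn}$. The content of the theorem is that $C$ does not depend on $\sigma$.

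**Theorem 3.3 (Separation holds above the counting bound).** Assume (1), and fix $\sigma\in(0,1/2]$. Then w.h.p. $(A,X)$ is $\big(\sigma,\,C/\sqrt{\log(1/\sigma)}\big)$-separated.

**Theorem 3.4 (The rows are isolated).** Assume (1). For every sufficiently small fixed $\eta>0$, w.h.p. $X$ has $(\eta,C\eta^c)$-isolated rows.

These results combine into the main theorem.

**Theorem 3.5 (Stable recovery above the counting bound).** Assume (1). There is $\sigma_0>0$ such that, for every fixed $\sigma\in(0,\sigma_0]$, w.h.p. every $\sigma$-fit $(A',X')$ satisfies

$$\min_\Pi\frac{\|A'-A\Pi\|_F+\|X'-\Pi^\top X\|_F}{m}\le C\big(\log(1/\sigma)\big)^{-c}.$$

In particular, this bound holds for the estimator (2), simultaneously for all $E$ with $\|E\|_F\le\sigma m/2$.

**Remark.** The noise may be chosen after seeing $A$ and $X$. Its permitted energy is a constant fraction of the energy of the signal.

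## 4 Information-Theoretic Limits

This section uses the Gaussian noise model.

### 4.1 Impossibility below the Counting Bound

**Theorem 4.1 (Stable recovery fails below the counting bound).** Suppose $\beta(\alpha-\rho)<\alpha$. There is $\varepsilon_0>0$ such that, for every fixed $\sigma>0$ and every sequence of estimators, w.h.p. $\operatorname{err}(\widehat A(Y),A)>\varepsilon_0$.

Let $\mathcal R_m(\sigma)=\inf_{\widehat A}\mathbb E\operatorname{err}(\widehat A(Y),A)^2$ denote the Bayes risk.

**Corollary 4.2 (The threshold).**

$$\begin{aligned}
\beta(\alpha-\rho)>\alpha&\quad\Longrightarrow\quad\lim_{\sigma\downarrow0}\,\limsup_{m\to\infty}\mathcal R_m(\sigma)=0,\\
\beta(\alpha-\rho)<\alpha&\quad\Longrightarrow\quad\inf_{\sigma>0}\,\liminf_{m\to\infty}\mathcal R_m(\sigma)>0.
\end{aligned}$$

### 4.2 Mutual Information

**Theorem 4.3 (Low-noise mutual information).** For all model parameters and every $\sigma\in(0,1/2]$,

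$$\limsup_{m\to\infty}\left|\frac{I(A,X;Y)}{m^2}-\min\{\alpha\beta,\ \alpha+\rho\beta\}\log\frac1\sigma\right|\le C.$$

**Remark (Failure of universality).** A Gaussian prior has $\rho=1$, so its coefficient is $\alpha\beta$. Any prior satisfying (1) has a strictly smaller coefficient. At a sufficiently small constant noise level, the two mutual informations therefore differ by order $m^2$.

## 5 Conclusion

The counting bound is the threshold for stable recovery in overcomplete extensive-rank factorization, and it also determines the leading low-noise behavior of the mutual information.

The results have some limits. The estimator (2) uses the prior and is not computationally efficient. Our error bound decays only as a power of $1/\log(1/\sigma)$, and we have not proved a linear rate. Theorem 4.1 treats every positive noise level but not exactly noiseless observations. We do not decide recovery on the boundary $\beta(\alpha-\rho)=\alpha$.

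# Appendix

## A Proofs

We use the following standard facts.

**(F1) Extreme singular values.** Let a $p\times q$ matrix have i.i.d. centered entries with variance one and finite fourth moment, where $p/q\to y\in(0,1]$. Its largest singular value divided by $\sqrt q$ tends to $1+\sqrt y$ in probability. If $y<1$, the smallest tends to $1-\sqrt y$ (Bai and Silverstein, 2010, Chapter 5). For Gaussian entries and $p\le q$, $\Pr[s_{\min}\le\sqrt q-\sqrt p-s]\le e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F2) Empirical laws.** If $z$ consists of $n$ independent draws from $\mu$, then $\Pr[d_K(\operatorname{emp}(z),\mu)>s]\le2e^{-2ns^2}$ (Massart, 1990).

**(F3) Berry–Esseen.** If $x$ has i.i.d. coordinates with law $\nu$, the Kolmogorov distance between the law of $w^\top x/\|w\|$ and $N(0,1)$ is at most $C\|w\|_\infty/\|w\|$.

**(F4) Volumes.** In dimension $D$, a ball of radius $r\sqrt D$ has volume at most $(5r)^D$. An $s$-separated subset of a ball of radius $R\ge s$ has at most $(3R/s)^D$ points.

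**(F5) Marchenko–Pastur moments** (Bai and Silverstein, 2010, Chapter 3). Consider closed walks $j_1,t_1,\dots,j_\ell,t_\ell,j_1$, with $j_i\in[m]$ and $t_i\in[n]$, that traverse each edge of a tree exactly twice. The number with $r$ distinct $t$-vertices is $(1+o(1))N_{\ell,r}\,n^rm^{\ell+1-r}$, where $N_{\ell,r}=\frac1r\binom{\ell}{r-1}\binom{\ell-1}{r-1}$. For $0<\gamma\le1$, the numbers $\sum_rN_{\ell,r}\gamma^r$ are the moments of $\mu_\gamma=(1-\gamma)\delta_0+f_\gamma(x)\,dx$, where

$$f_\gamma(x)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,\mathbf 1_{[x_-,x_+]}(x),\qquad x_\pm=(1\pm\sqrt\gamma)^2.$$

### A.1 Proof of Theorem 3.1

Since $\|X'Q_X\|_F^2\le\eta^4m^2$, at most $\eta^2m$ rows of $X'$ are farther than $\eta\sqrt m$ from the row space of $X$. Match each remaining row to a signed row of $X$ within distance $\varepsilon\sqrt m$.

No two rows are matched to the same row of $X$. Otherwise their sum or difference would have norm at most $2\varepsilon\sqrt m<\sqrt m/K$, contradicting the lower bound on $s_{\min}(X')$. Extend the matching to a signed permutation $\Pi$. All rows have norm at most $K\sqrt m$, so

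$$\|X'-\Pi^\top X\|_F^2\le\varepsilon^2m^2+4K^2\eta^2m^2.$$

The bound on $A'$ follows from $s_{\min}(X')\ge\sqrt m/K$ and the identity

$$(A'-A\Pi)X'=(A'X'-AX)-A\Pi(X'-\Pi^\top X).\qquad\square$$

### A.2 Lemma A.1 and Its Proof

**Lemma A.1 (Densities of quadratic maps).** Let $\xi\in\mathbb R^{D'}$ have independent coordinates with densities at most $b$. Let $F:\mathbb R^{D'}\to\mathbb R^D$, with $D\le D'$, be a polynomial map of degree at most two with Jacobian $J$. For every $\Delta>0$ and Borel set $\mathcal B$,

$$\Pr\big[F(\xi)\in\mathcal B,\ \det(J(\xi)J(\xi)^\top)\ge\Delta^2\big]\le2^{3D'/2}(2b)^D\Delta^{-1}\operatorname{vol}(\mathcal B).$$

*Proof.* By the Cauchy–Binet formula, the determinant condition gives a set $I$ of $D$ columns with $|\det J_I|\ge\Delta':=2^{-D'/2}\Delta$. Fix $I$ and condition on the coordinates outside $I$.

By Bézout's inequality, each point has at most $2^D$ preimages $\xi_I$ at which $J_I$ is nonsingular. The area formula then gives

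$$\operatorname{vol}\{\xi_I:F(\xi)\in\mathcal B,\ |\det J_I|\ge\Delta'\}\le2^D\operatorname{vol}(\mathcal B)/\Delta'.$$

Multiply by $b^D$ and sum over the at most $2^{D'}$ choices of $I$. $\square$

### A.3 Proof of Theorem 3.2

In this subsection we use only that $\nu_0$ is centered and subgaussian. We may therefore assume $\rho<\alpha$. Indeed, if $\rho\ge\alpha$, choose $\rho'\in[0,\alpha)$ with $\beta(\alpha-\rho')\le\alpha$, and absorb the mass $(\rho-\rho')\nu_1$ into the first component. Put

$$q=1-\rho/\alpha,\qquad\gamma=q\beta\in(0,1].$$

Generate $X$ using an i.i.d. Bernoulli$(\rho)$ mask, and let $S_t$ index the entries of $x_t$ drawn from $\nu_1$. Write

$$A=\sqrt m\,RU,\qquad R=(AA^\top/m)^{1/2}.$$

Then $U$ is distributed as the first $d$ rows of a Haar orthogonal matrix. Let $P_S$ be the projection onto the column space of $U_S$, and let $P_S^\perp=I-P_S$.

By Hoeffding's inequality, w.h.p. $|S_t|=(\rho+o(1))m$ for all $t$. Using (F1), a union bound over $t$, and $s_{\min}(U_S)\ge s_{\min}(A_S)/\|A\|$, we obtain w.h.p.

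$$cI\preceq R\preceq CI,\qquad\|X\|\le C\sqrt m,\qquad U_{S_t}^\top U_{S_t}\succeq cI\ \text{ for all }t. \tag{3}$$

We need two lemmas.

**Lemma A.2 (The mean projection is nearly scalar).** Let $\bar P=\mathbb E[P_{S_1}^\perp\mid U]$. Then $\mathbb E\|\bar P-qI\|_F^2=o(m)$.

*Proof.* The case $\rho=0$ is trivial, so let $\rho>0$. Write $S=S_1$, let $u_j$ be the columns of $U$, and put

$$r_j=P^\perp_{S\setminus\{j\}}u_j,\qquad T=\sum_{j\in S}r_ju_j^\top.$$

Since $\sum_ju_ju_j^\top=I$, we have $P_S^\perp=\sum_{j\notin S}r_ju_j^\top$. Given $U$, the vector $r_j$ is independent of the event $j\in S$. Hence

$$\mathbb E[T\mid U]=\frac{\rho}{1-\rho}\bar P. \tag{4}$$

Next, view $u_j$ as the projection onto $\mathbb R^d\subset\mathbb R^m$ of column $o_j$ of a Haar matrix. Condition on $S$ and on the columns $o_i$ with $i\in S\setminus\{j\}$, and let $k$ be their number. Then $o_j$ is a uniform unit vector in their $(m-k)$-dimensional orthogonal complement. When $k<d$, the range of $P^\perp_{S\setminus\{j\}}$ is a fixed $(d-k)$-dimensional subspace of this complement. Therefore $\|r_j\|^2\in[0,1]$ converges in probability to

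$$\lambda=\frac{\alpha-\rho}{1-\rho}.$$

Its law does not depend on $j$.

On the event (3), the matrix $D=U_S(U_S^\top U_S)^{-1}$ has bounded norm, and its columns are $r_j/\|r_j\|^2$ for $j\in S$. As $P_S=DU_S^\top$,

$$T-\lambda P_S=D\,\operatorname{diag}\big(\|r_j\|^2-\lambda\big)_{j\in S}\,U_S^\top.$$

Off this event we still have $\|T-\lambda P_S\|_F\le2\sqrt m$. Thus $\mathbb E\|T-\lambda P_S\|_F^2=o(m)$. By (4),

$$\mathbb E[T-\lambda P_S\mid U]=\frac{\alpha}{1-\rho}(\bar P-qI),$$

and Jensen's inequality completes the proof. $\square$

**Lemma A.3 (Limiting spectrum).** The empirical spectral distribution of the $dm\times dm$ matrix

$$M=\frac1m\sum_{t=1}^nP_{S_t}^\perp\otimes x_tx_t^\top$$

converges weakly to $\mu_\gamma$ in probability.

*Proof.* Fix $\ell$. With $j_{\ell+1}=j_1$,

$$\frac{\operatorname{tr}M^\ell}{dm}=\frac1{m^{\ell+1}}\sum_{\mathbf j,\mathbf t}\omega(\mathbf t)\prod_{i=1}^\ell X_{j_it_i}X_{j_{i+1}t_i},\qquad \omega(\mathbf t)=\frac1d\operatorname{tr}\big(P^\perp_{S_{t_1}}\cdots P^\perp_{S_{t_\ell}}\big).$$

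Note that $|\omega|\le1$. We take expectations conditional on $U$.

Given the mask, the entries of $X$ are independent and centered. A walk therefore contributes zero unless it uses each of its edges at least twice. Such a walk has at most $\ell+1$ vertices. The walks with at most $\ell$ vertices contribute $O(1/m)$ in total, so only the tree walks of (F5) matter.

For a tree walk, the product consists of the squares of $\ell$ distinct entries and has mean one. Within $\omega$, replace the mask bits of these entries by independent copies. Each projection changes by a matrix of rank at most $\ell$, so $\omega$ changes by at most $2\ell^2/d$. The modified $\omega$ is independent of the product. The term therefore has conditional mean $\mathbb E[\omega(\mathbf t)\mid U]+O(1/m)$.

In a tree walk, the partition of positions according to the values $t_i$ is noncrossing. Some value thus occupies a single interval of positions. Its consecutive projections collapse to one, whose conditional expectation is $\bar P$. Replacing $\bar P$ by $qI$ changes the normalized trace by at most $\|\bar P-qI\|_F/\sqrt d$. The remaining partition is again noncrossing, so we can repeat. If $\mathbf t$ has $r$ distinct values, we obtain

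$$\big|\mathbb E[\omega(\mathbf t)\mid U]-q^r\big|\le\ell\,\|\bar P-qI\|_F/\sqrt d.$$

By Lemma A.2 and (F5), the conditional mean of $\operatorname{tr}M^\ell/(dm)$ converges in probability to $\sum_rN_{\ell,r}(q\beta)^r$. Since $\mu_\gamma$ has compact support, the conditional mean spectral distribution converges weakly to $\mu_\gamma$ in probability.

Finally, given $U$, the $n$ summands of $M$ are independent and have rank at most $d$. Replacing one changes the spectral distribution function by at most $2/m$. By McDiarmid's inequality, each value of this function differs from its conditional mean by $o(1)$ in probability. $\square$

*Proof of Theorem 3.2.* Condition on the mask and on the entries drawn from $\nu_0$. Then $AX/\sqrt m+\sigma W$ is a quadratic function of $A$, $W$ and the remaining entries of $X$. These are $O(m^2)$ independent variables with bounded densities.

Let $J$ be the Jacobian and let $\Gamma=JJ^\top$. For $H\in\mathbb R^{d\times n}$ with columns $h_t$,

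$$\langle H,\Gamma H\rangle=\sigma^2\|H\|_F^2+\frac1m\|HX^\top\|_F^2+\frac1m\sum_t\|A_{S_t}^\top h_t\|^2.$$

This does not involve $W$. By Lemma A.1, it suffices to show that the event $\mathcal G=\{\log\det\Gamma\ge-Cm^2\}$ holds w.h.p.

Define $V:\mathbb R^{d\times m}\to\mathbb R^{d\times n}$ by $V(G)=GX/\sqrt m$. Let $\mathcal P$ apply $P_{S_t}$ to column $t$ for each $t$, and put

$$\mathcal Q=I-\mathcal P,\qquad \Gamma'=\sigma^2I+VV^\top+\mathcal P.$$

On the event (3), we have $\langle H,\Gamma H\rangle\ge c\langle RH,\Gamma'(RH)\rangle$. Since $R\succeq cI$, it follows that

$$\log\det\Gamma\ge\log\det\Gamma'-Cm^2.$$

Moreover, $\|V^\top\mathcal QH\|_F^2\le2\|V^\top H\|_F^2+C\|\mathcal PH\|_F^2$, and so

$$\sigma^2\mathcal Q+\mathcal QVV^\top\mathcal Q+\mathcal P\preceq C\,\Gamma'.$$

We have $V^\top\mathcal QV=M$. Sylvester's determinant identity now gives

$$\log\det\Gamma\ge\operatorname{rank}(\mathcal Q)\log\sigma^2+\log\det(I+M/\sigma^2)-Cm^2. \tag{5}$$

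Here $\operatorname{rank}(\mathcal Q)/(dm)\to\gamma$ in probability, and $\|M\|\le C$ on the event (3). By Lemma A.3 and $\int f_\gamma=\gamma$, the sum of the first two terms on the right of (5), divided by $dm$, converges in probability to

$$\int\log(\sigma^2+x)f_\gamma(x)\,dx\ \ge\ \int\log(x)f_\gamma(x)\,dx.$$

The last integral does not depend on $\sigma$. It is finite even for $\gamma=1$, because $f_\gamma$ is supported in $[0,4]$ and $f_\gamma(x)\le x^{-1/2}$. $\square$

### A.4 Proof of Theorem 3.3

Put $\alpha_0=\rho\beta/(\beta-1)$. By (1), $\alpha_0<\alpha$, and by construction

$$\alpha_0+\rho\beta=\alpha_0\beta. \tag{6}$$

Let $A^{(0)}$ consist of the first $d_0=\lfloor\alpha_0m\rfloor$ rows of $A$, and let $A^{(1)}$ consist of the other $d_1\ge cm$ rows.

**Step 1: nets.** Let $\mathcal N_X$ be a maximal $\sigma m$-separated set of admissible code matrices, in Frobenius norm. Label each entry of a matrix by its value if that value lies in $\Omega$, and as free otherwise. There are at most $(|\Omega|+1)^{mn}$ labelings. An admissible matrix has at most $\rho mn+o(m^2)$ free entries and Frobenius norm at most $Km$. By (F4),

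$$|\mathcal N_X|\le e^{Cm^2}\sigma^{-\rho mn-o(m^2)}. \tag{7}$$

Similarly, the set of $d_0\times m$ matrices with operator norm at most $K\sqrt m$ contains a $\sigma m$-net $\mathcal N_A$ of size at most $e^{Cm^2}\sigma^{-d_0m}$.

**Step 2: the first block leaves few candidates.** Define

$$\mathcal L=\big\{X''\in\mathcal N_X:\ \|A''X''-A^{(0)}X\|_F\le3K\sigma m^{3/2}\text{ for some }A''\in\mathcal N_A\big\}.$$

We claim that w.h.p. $|\mathcal L|\le e^{C_1m^2}$, with $C_1$ independent of $\sigma$. For $\rho=0$ this follows from (7).

For $\rho>0$, equation (6) lets us apply Theorem 3.2 to $(A^{(0)},X)$, with an auxiliary Gaussian matrix $W$. This matrix is independent of the factors and the mask, and $\|W\|_F\le2\sqrt{d_0n}$ with probability at least $1/2$. For each fixed pair $(A'',X'')$, we therefore have

$$\begin{aligned}
\Pr\big[\mathcal G,\ \|A''X''-A^{(0)}X\|_F\le3K\sigma m^{3/2}\big]
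&\le2\Pr\Big[\mathcal G,\ \Big\|\frac{A^{(0)}X-A''X''}{\sqrt m}+\sigma W\Big\|_F\le C\sigma m\Big]\\
&\le e^{Cm^2}\sigma^{d_0n},
\end{aligned}$$

where the last step uses (F4). Sum over both nets. By (6), the powers of $\sigma$ cancel to leading order:

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\mathcal L|\big]\le e^{Cm^2}\sigma^{-o(m^2)}.$$

Since $\sigma$ is fixed, Markov's inequality proves the claim.

**Step 3: the second block tests the candidates.** Condition on $(A^{(0)},X)$, which determines $\mathcal L$ and is independent of $A^{(1)}$. For $X''\in\mathcal L$, put $Z=XQ_{X''}/\sqrt m$. A Gaussian integral gives

$$\mathbb E\exp\Big(-\frac{\|A^{(1)}Z\|_F^2}{2\sigma^2}\Big)=\det(I+ZZ^\top/\sigma^2)^{-d_1/2}.$$

Consequently,

$$\Pr\big[\|A^{(1)}Z\|_F\le2K\sigma m\big]\le e^{2K^2m^2}\det(I+ZZ^\top/\sigma^2)^{-d_1/2}.$$

Take a union bound over $\mathcal L$. For a sufficiently large constant $C_2$, w.h.p. every $X''\in\mathcal L$ satisfies

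$$\|A^{(1)}Z\|_F\le2K\sigma m\quad\Longrightarrow\quad\log\det(I+ZZ^\top/\sigma^2)\le C_2m. \tag{8}$$

**Step 4: conclusion.** Suppose that (8) holds and that $(A,X)$ is admissible. Let $(A',X')$ be any $\sigma$-fit, and choose $X''\in\mathcal N_X$ within $\sigma m$ of $X'$. Then

$$\|A'X''-AX\|_F\le2K\sigma m^{3/2}.$$

Rounding the first $d_0$ rows of $A'$ to $\mathcal N_A$ shows that $X''\in\mathcal L$. Multiplying the last $d_1$ rows of $A'X''-AX$ by $Q_{X''}$ shows that the premise of (8) holds.

All singular values $s$ of $Z$ are at most $K$. By concavity, $\log(1+s^2/\sigma^2)\ge(s^2/K^2)\log(1+K^2/\sigma^2)$. Thus (8) implies

$$\|XQ_{X''}\|_F^2=m\|Z\|_F^2\le Cm^2/\log(1/\sigma).$$

The row spaces of $X$ and $X''$ both have dimension $m$, so $\|(I-Q_{X''})Q_X\|_F=\|(I-Q_X)Q_{X''}\|_F$. The singular value bounds in Definition 2.1 then give $\|X''Q_X\|_F\le K^2\|XQ_{X''}\|_F$. Hence

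$$\|X'Q_X\|_F\le\sigma m+K^2\|XQ_{X''}\|_F\le Cm/\sqrt{\log(1/\sigma)}.\qquad\square$$

### A.5 Proof of Theorem 3.4

For $v\in\mathbb R^m$, let $\nu_v$ be the law of $v^\top x_1$.

**Lemma A.4 (Only one coordinate can reproduce the prior).** Assume (1). If $\|v\|\le K^2$ and $d_L(\nu_v,\nu)\le s$, with $s>0$ sufficiently small, then $v$ is within $Cs^{1/4}$ of a signed standard basis vector.

*Proof.* Since $\rho<1$, the law $\nu$ has an atom and is not Gaussian. It is subgaussian, hence determined by its moments. It therefore has a nonzero cumulant of some order $r\ge3$.

The laws $\nu_v$ are uniformly subgaussian. Let $F_v$ and $F$ be the distribution functions of $\nu_v$ and $\nu$. The Lévy bound gives

$$|F_v(t)-F(t)|\le F(t+s)-F(t-s)+s,$$

and so $\int_{-T}^T|F_v-F|\le2s(T+1)$. Take $T=s^{-1/(2r)}$ and use the subgaussian tails outside $[-T,T]$. It follows that the moments of orders up to $r$, and hence the corresponding cumulants, differ by at most $C\sqrt s$.

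Cumulants add over independent summands. Comparing orders $2$ and $r$ gives

$$\big|\|v\|^2-1\big|\le C\sqrt s,\qquad\Big|\sum_jv_j^r-1\Big|\le C\sqrt s.$$

Since $|\sum_jv_j^r|\le\|v\|_\infty^{r-2}\|v\|^2$, we obtain $\|v\|_\infty\ge1-C\sqrt s$. The squared distance to the nearest signed basis vector is $\|v\|^2-2\|v\|_\infty+1\le C\sqrt s$. $\square$

*Proof of Theorem 3.4.* Fix $\beta_1$ with $1<\beta_1<\beta(1-\rho)$, and put

$$\delta=\eta^{(\beta_1-1)/(2\beta_1)}\ge\eta,\qquad L=\lceil\eta^{-2}\rceil.$$

We may assume that $X$ is admissible. Let $z$ be as in Definition 3.2, and write its projection onto the row space as $X^\top u$. Then $\|u\|\le K^2$ and $\|z-X^\top u\|\le\eta\sqrt m$.

Call a vector of norm at most $K^2$ *spread* if deleting its $L$ largest coordinates in absolute value leaves a vector of norm at least $\delta$.

**Spread vectors do not occur.** Fix a spread vector $u_0$, and let $w$ be the part left after this deletion. Then $\|w\|\ge\delta$ and $\|w\|_\infty\le K^2/\sqrt L\le K^2\eta$. Condition on the entries of $x_1$ in the deleted positions and apply (F3). For all $a\in\mathbb R$ and $s>0$, this gives

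$$\Pr\big[|u_0^\top x_1-a|\le s\big]\le C(s+\eta)/\delta.$$

Integrating in $s$, we obtain $\mathbb E\exp(-(u_0^\top x_1-a)^2/\eta^2)\le C\eta/\delta$. For a fixed set $T\subseteq[n]$ of size $\lceil\beta_1m\rceil$ and fixed $a\in\Omega^T$, independence and Markov's inequality give

$$\Pr\big[\|X_T^\top u_0-a\|\le2K\eta\sqrt m\big]\le e^{Cm}(\eta/\delta)^{\beta_1m}. \tag{9}$$

The set of spread vectors contains an $\eta$-net of size at most $(3K^2/\eta)^m$. There are at most $(|\Omega|+1)^n$ pairs $(T,a)$. The probability that an event in (9) occurs for some net point and some pair is therefore at most

$$e^{Cm}\eta^{-m}(\eta/\delta)^{\beta_1m}=\big(e^C\eta^{(\beta_1-1)/2}\big)^m.$$

This tends to zero for sufficiently small $\eta$.

For large $m$, the typical vector $z$ has at least $\lceil\beta_1m\rceil$ coordinates in $\Omega$. If $u$ were spread, its nearest net point would realize one of the events in (9). Thus w.h.p. $u$ is not spread, simultaneously for all $z$.

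**Nearly sparse vectors are close to basis vectors.** The set of $L$-sparse vectors of norm at most $K^2$ contains a $\delta$-net of size at most $(3K^2m/\delta)^L$. This is polynomial in $m$. By (F2), w.h.p. every net point $v$ satisfies $d_K(\operatorname{emp}(X^\top v),\nu_v)\le m^{-1/3}$.

As $u$ is not spread, some net point $v$ is within $2\delta$ of $u$. Then $\|z-X^\top v\|\le3K\delta\sqrt m$. In general, $\|z-z'\|^2\le s^3n$ implies $d_L(\operatorname{emp}(z),\operatorname{emp}(z'))\le s$, because at most $sn$ coordinates differ by more than $s$. Hence $d_L(\nu_v,\nu)\le C\delta^{2/3}$ for large $m$.

By Lemma A.4, $v$ is within $C\delta^{1/6}$ of a signed basis vector. Therefore $z$ is within $C\delta^{1/6}\sqrt m$ of a signed row of $X$. $\square$

### A.6 Proof of Theorem 3.5

By Theorem 3.3, w.h.p. $(A,X)$ is $(\sigma,\eta^2)$-separated with $\eta=C(\log(1/\sigma))^{-1/4}$. If $\sigma_0$ is small enough, Theorem 3.4 applies to this $\eta$ and gives $\varepsilon=C\eta^c<1/(2K)$. The conclusion follows from Theorem 3.1. $\square$

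### A.7 Proofs of Theorem 4.1 and Corollary 4.2

We allow randomized estimators and condition on their internal randomness. It suffices to treat $\sigma\le1$, since an estimator can add noise to its input.

Choose a small $\theta>0$ such that $\alpha'=\alpha/(1-\theta)$ and $\beta'=\beta/(1-\theta)$ satisfy $\alpha'<1$ and $\beta'(\alpha'-\rho)\le\alpha'$. Put $h=\lfloor\theta m\rfloor$ and $m'=m-h$. Let $A_1$ contain the first $h$ columns of $A$, and let $X_1$ contain the first $h$ rows of $X$. Let $A_2$ and $X_2$ contain the rest. With independent standard Gaussian matrices $W',W''$, we can generate the observation as

$$Y=\frac{A_1X_1}{\sqrt m}+\sigma\sqrt{\frac hm}\,W''+\sqrt{\frac{m'}m}\Big(\frac{A_2X_2}{\sqrt{m'}}+\sigma W'\Big).$$

Apply Theorem 3.2 to the expression in parentheses. This expression and its event $\mathcal G$ are jointly independent of $(A_1,X_1,W'')$. Also, the density of $A_1$ is at most one. Hence the law of $(A_1,Y)$, restricted to $\mathcal G$, has density at most $e^{Cm^2}$.

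If $\operatorname{err}(\widehat A(Y),A)\le\varepsilon$, then $A_1$ is within Frobenius distance $\varepsilon m$ of a matrix formed from $h$ signed columns of $\widehat A(Y)$. For each $Y$ there are at most $(2m)^h$ such matrices. Moreover, w.h.p. $\|Y\|_F\le Cm$, and this ball has volume at most $e^{Cm^2}$. By Fubini's theorem and (F4),

$$\Pr\big[\operatorname{err}(\widehat A(Y),A)\le\varepsilon\big]\le e^{Cm^2}(2m)^h(C\varepsilon)^{dh}+o(1).$$

Since $dh\ge cm^2$, the right side tends to zero for a sufficiently small $\varepsilon=\varepsilon_0$ that does not depend on $\sigma$. This proves Theorem 4.1 and the second assertion of the corollary.

For the first assertion, w.h.p. $\|\sigma W\|_F\le C\sigma m$, so Theorem 3.5 applies to (2) when $\sigma$ is small. The error is always at most $K+\|A\|_F/m$, whose fourth moment is bounded. The exceptional event therefore contributes $o(1)$ to the risk. $\square$

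### A.8 Proof of Theorem 4.3

Let $\mathsf h$ denote differential entropy, and put $Z=AX/\sqrt m$. Then

$$I(A,X;Y)=\mathsf h(Y)+dn\log(1/\sigma)-\tfrac{dn}2\log(2\pi e). \tag{10}$$

**At or below the counting bound.** Here the minimum in the theorem is $\alpha\beta$. The entries of $Y$ have variance at most two, so $\mathsf h(Y)\le Cm^2$.

For the lower bound, take $\mathcal G$ from Theorem 3.2. Conditional on $\mathcal G$, the entropy of $Y$ is at least $-Cm^2$. Conditional on its complement, the entropy is at least $\mathsf h(\sigma W)$, since $W$ remains independent of $Z$. The complement has probability $o(1)$, and entropy is concave, so

$$\mathsf h(Y)\ge-Cm^2-o(m^2). \tag{11}$$

Substituting in (10) proves this case.

**Above the counting bound, upper estimate.** Here the minimum is $\alpha+\rho\beta$. If $(A,X)$ is admissible, round both factors to $\sigma m$-nets as in Section A.4, now using all $d$ rows. Let $Z''$ be the product of the rounded factors divided by $\sqrt m$. Otherwise put $Z''=0$. The Shannon entropy of $Z''$ satisfies

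$$H(Z'')\le(dm+\rho mn)\log(1/\sigma)+Cm^2+o(m^2).$$

Since $\mathbb E\|Z\|_F^4=O(m^4)$, we also have $\mathbb E\|Y-Z''\|_F^2\le C\sigma^2m^2+o(m^2)$. The Gaussian maximum entropy bound gives, for large $m$,

$$\mathsf h(Y)\le H(Z'')+\mathsf h(Y-Z'')\le H(Z'')+dn\log\sigma+Cm^2.$$

Together with (10), this proves the upper estimate.

**Above the counting bound, lower estimate.** Split $Y$ into row blocks $Y^{(0)}$ and $Y^{(1)}$ as in Section A.4. The first block is empty if $\rho=0$, and otherwise it satisfies (11). The blocks are independent given $X$, so

$$\mathsf h(Y)\ge\mathsf h(Y^{(0)})+\mathsf h(Y^{(1)}\mid X).$$

Given $X$, the rows of $Y^{(1)}$ are independent Gaussian vectors with covariance $\sigma^2I+X^\top X/m$. All eigenvalues of this matrix are at least $\sigma^2$, and w.h.p. $m$ of them are at least $K^{-2}$. Thus

$$\mathsf h(Y^{(1)}\mid X)\ge d_1(n-m)\log\sigma-Cm^2-o(m^2).$$

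By (10), the resulting coefficient of $\log(1/\sigma)$ is

$$dn-d_1(n-m)=dm+d_0(n-m)=(\alpha+\rho\beta+o(1))m^2.$$

This completes the proof. $\square$
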